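# Minimax Dynamic Regret of Distributed Online Frank-Wolfe Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization by $n$ agents who communicate over a directed time-varying network and access the constraint set through a linear oracle. For smooth losses, Zhang, Shi, Zhang and Yuan proved the dynamic regret bound $\mathcal O(\sqrt{T(1+H_T)}+D_T)$, where the function variation $H_T$ must be known and $D_T$ is the gradient variation. Under the same assumptions, and with at most one gradient, one oracle call and one exchange per agent and round, we obtain

$$\mathcal O\Big(n\min\big\{T,\ \tau+\log T+\sqrt{TV_T}+T^{1/3}(\tau V_T)^{2/3}\big\}\Big).$$

Here $\tau$ is the averaging time of the network and $V_T=\mathcal O(\min\{H_T,D_T\})$. The algorithm knows neither $T$ nor any variation. A matching lower bound for randomized algorithms in high dimension shows that this rate is minimax optimal in $n$, $T$, $V_T$ and $\tau$ simultaneously.

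## 1. Introduction

Many tasks in sensing, power dispatch and learning require a network of agents to follow the minimizer of a changing cost. Distributed online convex optimization models such a task as a game of $T$ rounds:

1. In round $t$, each agent $i\in\mathcal V=\{1,\dots,n\}$ commits to a point $x_{i,t}$ of a compact convex set $X\subset\mathbb R^d$.
2. A convex loss $f_{i,t}$ is selected, and agent $i$ alone observes a gradient of it.
3. The agents exchange messages with their current neighbors and prepare their next decisions.

Let $F_t=\sum_i f_{i,t}$ and $x_t^*\in\arg\min_XF_t$. Agent $j$ is judged by its dynamic regret

$$\mathbf{Regret}_d^j(T)=\sum_{t=1}^T\big[F_t(x_{j,t})-F_t(x_t^*)\big].$$

When projecting onto $X$ is expensive, Frank-Wolfe (FW) methods minimize a linear function over $X$ instead. Hazan and Kale (2012) bounded their static regret, and Zhang et al. (2017) did so on networks. Dynamic regret bounds also require a limit on how much the losses change (Besbes et al., 2015). Two standard measures are

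$$H_T=\sum_{t=1}^T\max_i\max_{x\in X}|f_{i,t+1}(x)-f_{i,t}(x)|,\qquad D_T=\sum_{t=1}^T\max_i\max_{x\in X}\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|.$$

We use a smaller one. Let $\operatorname{osc}f=\max_Xf-\min_Xf$, and let $M$ bound the diameter of $X$. Then

$$V_T:=\sum_{t=1}^{T-1}\max_i\operatorname{osc}(f_{i,t+1}-f_{i,t})\le\min\{2H_T,\ MD_T\}.\tag{1}$$

For one agent, Kalhan et al. (2021) analyzed the dynamic regret of online FW, and Wan et al. (2023) improved their bound to $\mathcal O(\sqrt{T(1+H_T)})$ by line search. The closest work to ours is Zhang et al. (2023a). Their Algorithm DOFW-CO attains $\mathcal O(\sqrt{T(1+H_T)}+D_T)$ on time-varying networks, with a step size tuned to $H_T$ and $T$. Zhang et al. (2023b) removed $D_T$ and the tuning by making $J$ gradient evaluations, oracle calls and exchanges per round, but their bound is sublinear only if $J$ grows with $T$. These results leave open the best regret with one call per round and its dependence on the network.

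**Table 1.** Dynamic regret of online FW methods for smooth convex losses, with network parameters treated as constants.

| Reference | Distributed | Oracle calls per round | Needs the variation | Regret bound |
|---|---|---|---|---|
| Wan et al. (2023) | no | 1 | no | $\mathcal O(\sqrt{T(1+H_T)})$ |
| Zhang et al. (2023a) | yes | 1 | yes | $\mathcal O(\sqrt{T(1+H_T)}+D_T)$ |
| Zhang et al. (2023b) | yes | $J$ | no | $\mathcal O(1+H_T+T/J)$ |
| Corollary 1 | yes | 1 | no | $\mathcal O(\log T+\sqrt{TV_T})$ |
| Corollary 2 | yes | $J$ | no | $\mathcal O(1+V_T+\sqrt{TV_T/J}+(\log T)/J)$ |

This paper settles both questions.

Firstly, we design a distributed online sliding Frank-Wolfe (DOSFW) algorithm with the regret stated in the abstract (Theorem 1). The term $D_T$ disappears, the stationary cost falls from $\sqrt T$ to $\log T$, and the term $\sqrt{TV_T}$ does not depend on $\tau$. The agents adapt a common step size through an alarm computed from gradients alone. The key fact is that every alarm can be charged to variation that has actually occurred.

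Secondly, we prove that each of the four terms is necessary (Theorem 2). In particular, the cost of limited communication is of order $\tau+T^{1/3}(\tau V_T)^{2/3}$, and $n$ simultaneous oracle calls are no better than one in the worst case.

Several ingredients come from earlier work. Solving the proximal step of an accelerated method by FW iterations is the sliding technique of Lan and Zhou (2016), and Li et al. (2018) gave a distributed offline version. Gradient tracking was combined with FW by Wai et al. (2017). Spreading gossip over blocks of rounds follows Wan et al. (2024). For one agent with proximal steps and per-round variation at most $\delta$, Kamijima et al. (2026) showed that acceleration gives tracking error $\mathcal O(\delta^{2/3})$. The exponent in our network term has the same origin. The devices used in the lower bound are credited in Section 4.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $(s)_+=\max\{s,0\}$. The seminorm $\|g\|_X$ is $\max_{x,z\in X}\langle g,x-z\rangle$. For a family $a=(a_i)_{i\in\mathcal V}$, its mean is $\bar a$ and its spread is $\operatorname{sp}(a)=\max_{i,j}\|a_i-a_j\|$.

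## 2. Problem Formulation

### 2.1 The Optimization Problem

The network in round $t$ is a directed graph $\mathcal G_t$ with weight matrix $A_t$. The entry $[A_t]_{ij}$ is positive if $j=i$ or $j$ can send to $i$, and is zero otherwise. We work under the assumptions of Zhang et al. (2023a).

**Assumption 1.** Each $A_t$ is doubly stochastic, and its positive entries exceed some $\zeta>0$. For some integer $Q$ and all $k\ge0$, the union of $\mathcal G_{kQ+1},\dots,\mathcal G_{(k+1)Q}$ is strongly connected.

**Assumption 2.** The diameter of $X$ is at most $M$.

**Assumption 3.** Each $f_{i,t}$ is convex, and $\|\nabla f_{i,t}\|\le L_X$ on $X$.

**Assumption 4.** Each $\nabla f_{i,t}$ is $G_X$-Lipschitz on $X$.

Put $\Lambda=\max\{L_XM,G_XM^2\}$. After dividing decisions by $M$ and losses by $\Lambda$, we may take $M=L_X=G_X=1$. The algorithm and its analysis are written in these units.

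### 2.2 The Averaging Time

Let $\Phi(t,s)=A_tA_{t-1}\cdots A_s$. An integer $\tau\ge4$ is an *averaging time* of the network if

$$[\Phi(s+\tau-1,s)]_{ij}\ge\frac{1-1/\tau}{n}\qquad\text{for all } s\ge1\text{ and } i,j\in\mathcal V.\tag{2}$$

**Remark 1.** Assumption 1 implies $|[\Phi(t,s)]_{ij}-1/n|\le\Gamma\sigma^{t-s}$, where $\sigma=(1-\zeta/(4n^2))^{1/Q}$ and $\Gamma=\sigma^{1-2Q}<2$ (Nedić et al., 2008, as quoted by Zhang et al., 2023a). Hence (2) holds whenever $n\Gamma\tau\sigma^{\tau-1}\le1$. An averaging time of order $\frac1{1-\sigma}\log\frac n{1-\sigma}$ can therefore be computed from $n,\zeta,Q$.

The operation $\mathrm{Mix}(a)$ performs $a_i\leftarrow\sum_j[A_t]_{ij}a_j$ in $4\tau$ consecutive rounds. It preserves the mean, and each output is a convex combination of the inputs with all weights positive. By (2), a product of $\tau$ consecutive matrices equals $(1-\frac1\tau)\frac1n\mathbf 1\mathbf 1^\top+\frac1\tau B$ with $B$ stochastic. So Mix multiplies the spread, measured in any seminorm, by at most

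$$\rho:=\tau^{-4}\le\frac1{64\tau}.\tag{3}$$

## 3. Algorithm Design and Convergence Analysis

### 3.1 Algorithm DOSFW

Rounds are grouped into *blocks* of length $12\tau$, and block $k$ begins in round $t_k=12\tau(k-1)+1$. Each block performs one accelerated step, with step size $\alpha_k$ and target accuracy

$$\epsilon_k=\alpha_k^2+\alpha_k/\tau .$$

Blocks are grouped into *stages*, within which the step size is constant. During a stage, agent $i$ accumulates an estimate $S_i$ of the descent achieved. Descent far above the target indicates that the losses have moved, and the step size is then doubled.

**Algorithm 1 (DOSFW).**

*Initialize* $p_{i,1}=z_{i,1}=x_0\in X$, $\ g_{i,0}=\nabla_{i,0}=0$, $\ S_i=0$ and $\alpha_1=1$. In block $k=1,2,\dots$, each agent $i$ does the following.

1. *Decisions.* Play $y_{i,k}=(1-\alpha_k)p_{i,k}+\alpha_kz_{i,k}$ in round $t_k$, and record $\nabla_{i,k}=\nabla f_{i,t_k}(y_{i,k})$. Play $p_{i,k}$ in the other rounds of the block.

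2. *Gradient tracking (first $4\tau$ rounds).* Compute $g_{\cdot,k}=\mathrm{Mix}(g_{\cdot,k-1}+\nabla_{\cdot,k}-\nabla_{\cdot,k-1})$.

3. *FW steps (next $4\tau$ rounds).* Define
$$\phi_{i,k}(z)=\langle g_{i,k},p_{i,k}-z\rangle-\tfrac{\alpha_k}2\|z-z_{i,k}\|^2$$
and start from $w=z_{i,k}$. In each round, compute $v\in\arg\max_{x\in X}\langle\nabla\phi_{i,k}(w),x\rangle$. If $\langle\nabla\phi_{i,k}(w),v-w\rangle\le\alpha_k/\tau$, set $w_{i,k}=w$ and wait. Otherwise replace $w$ by the maximizer of $\phi_{i,k}$ on the segment $[w,v]$.

4. *Flag.* Add $\alpha_k\phi_{i,k}(w_{i,k})$ to $S_i$. Set $b_i=1$ if $S_i>42\epsilon_k$, and $b_i=0$ otherwise.

5. *Consensus (last $4\tau$ rounds).* Compute
$$(p_{\cdot,k+1},\ z_{\cdot,k+1},\ b')=\mathrm{Mix}\big((1-\alpha_k)p_{\cdot,k}+\alpha_kw_{\cdot,k},\ w_{\cdot,k},\ b\big).$$

6. *Step size.*
   - If $b_i'>0$, the stage ends as *alarmed*. Set $\alpha_{k+1}=2\alpha_k$ and $S_i=0$.
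   - Otherwise, if the stage has lasted $2/\alpha_k$ blocks, it ends as *quiet*. Set $\alpha_{k+1}=\alpha_k/2$ and $S_i=0$.
   - Otherwise set $\alpha_{k+1}=\alpha_k$.

Since Mix has positive weights, $b_i'>0$ exactly when some agent raised its flag. All agents therefore hold the same step size. Lemma 1 in the Appendix shows that Step 3 finishes on time and that all decisions are feasible. A message contains at most two vectors and one scalar, and gradients are taken only at played points.

### 3.2 Main Convergence Results

Define

$$\mathcal R(T,V,\tau)=\min\Big\{T,\ \tau+\log T+\sqrt{TV}+T^{1/3}(\tau V)^{2/3}\Big\}.$$

**Theorem 1.** *Suppose Assumptions 1–4 hold, and run Algorithm 1 with an averaging time $\tau$. There is an absolute constant $C$ such that, for every loss sequence, every $T\ge2$ and every $j\in\mathcal V$,*

$$\mathbf{Regret}_d^j(T)\le C\,n\Lambda\,\mathcal R(T,V_T/\Lambda,\tau).$$

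*Proof.* Use the normalized units and write $V=V_T$. The function $h_t=(F_t-F_t(x_t^*))/n$ is 1-Lipschitz and takes values in $[0,1]$ on $X$. The regret is thus at most $nT$, and we may assume $T\ge12\tau$ and $\tau V\le T$.

Let $K=\lceil T/(12\tau)\rceil$, so that $12\tau K\le2T$. For the analysis, put $f_{i,t}=f_{i,T}$ for $t>T$. Define

$$\Delta_k=h_{t_k}(\bar p_k),\qquad \nu_k=\sum_{t=t_k}^{t_{k+1}-1}\max_i\operatorname{osc}(f_{i,t+1}-f_{i,t}),$$

$$q_1=0,\qquad q_{k+1}=\tfrac12(q_k+\sqrt{\nu_k}),\qquad\omega_k=\nu_k+q_k^2 .$$

Since $q_{k+1}^2\le(q_k^2+\nu_k)/2$, we have $\sum_{k\le K}q_k^2\le V$. Consequently,

$$\sum_{k\le K}\omega_k\le2V,\qquad\sum_{k\le K}q_k\le\sqrt{KV}.\tag{4}$$

The stages partition $\{1,\dots,K\}$. We call the last one *final* and count it as neither quiet nor alarmed. For a stage $I$ with first block $k_0$, step size $\alpha_I$ and target $\epsilon_I$, put

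$$\lambda_I=\epsilon_I/\alpha_I=\alpha_I+1/\tau,\qquad\Psi_I=(\Delta_{k_0}-35\epsilon_I)_+ .$$

Sums over a set $I$ of blocks are written $\nu(I)$, $q(I)$ and $\omega(I)$.

By Lemmas 2 and 3, every round $t$ of block $k$ satisfies $h_t(x_{j,t})\le\Delta_k+\nu_k+3\rho\alpha_k$, with an additional $\alpha_k$ when $t=t_k$. Since $36\tau\rho\alpha_k+\alpha_k\le12\tau\epsilon_k$,

$$\frac1n\mathbf{Regret}_d^j(T)\le12\tau\sum_{k\le K}(\Delta_k+\nu_k+\epsilon_k).$$

Fix an integer $W\ge1$, used only in the analysis. Lemma 5(b) and (4) give

$$\sum_{k\le K}(\Delta_k+\nu_k+\epsilon_k)\le92\sum_I\lambda_I+\sum_I\Psi_I+\frac K{W^2}+8WV+\frac{2\sqrt{KV}}\tau .$$

Lemma 6 bounds the two sums over stages. For an absolute constant $C'$, we obtain

$$\frac1n\mathbf{Regret}_d^j(T)\le C'\Big(\tau+\log T+\sqrt{TV}+\tau WV+\frac T{W^2}+\frac T{\tau W}\Big).\tag{5}$$

If $V=0$, let $W\to\infty$. Otherwise take

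$$W=\Big\lceil\max\big\{(T/(\tau V))^{1/3},\ \tau^{-1}\sqrt{T/V}\big\}\Big\rceil .$$

The last three terms of (5) then total at most $\tau V+2T^{1/3}(\tau V)^{2/3}+2\sqrt{TV}$. Finally, $\tau V\le T$ implies $\tau V\le T^{1/3}(\tau V)^{2/3}$. $\square$

The next two corollaries treat $n,\zeta,Q,M,L_X,G_X$ as constants, as Table 1 does.

**Corollary 1.** *Without knowledge of $T$, $H_T$ or $D_T$, Algorithm 1 satisfies*

$$\mathbf{Regret}_d^j(T)=\mathcal O\big(\log T+\sqrt{TV_T}\big)=\mathcal O\big(\log T+\sqrt{T\min\{H_T,D_T\}}\big).$$

*Proof.* Use (1) and $\min\{T,T^{1/3}(\tau V)^{2/3}\}\le\sqrt{\tau TV}$. $\square$

**Corollary 2.** *Suppose, as in Zhang et al. (2023b), that every $\mathcal G_t$ is strongly connected and that $J$ gradient evaluations, oracle calls and exchanges are allowed per round. Then the agents can achieve*

$$\mathbf{Regret}_d^j(T)=\mathcal O\Big(1+V_T+\sqrt{TV_T/J}+\frac{\log T}J\Big).$$

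*Proof.* Simulate Algorithm 1 on the sequence in which every round is repeated $J$ times. This sequence has variation $V_T$ and satisfies Assumption 1 with $Q=1$. In round $t+1$, each agent plays the mean of its $J$ simulated decisions from round $t$. We have $|h_{t+1}-h_t|\le\max_i\operatorname{osc}(f_{i,t+1}-f_{i,t})$, as in Lemma 2. By convexity, the regret is at most $n(L_XM+V_T)$ plus $1/J$ times the simulated regret. Apply Corollary 1 with horizon $JT$. $\square$

**Remark 2.** With its best step size, Theorem 1 of Zhang et al. (2023a) has order $\frac{n^2}{1-\sigma}(\sqrt{T(1+H_T)}+D_T)$, apart from an initial term. In Theorem 1 above, the coefficient of $\sqrt{TV_T}$ is only $n$, which appears because $F_t$ is a sum of $n$ losses. For example, if $V_T=T^\theta$ with $0\le\theta<1$, the regret is $\mathcal O(n\sqrt{TV_T})$ on every network with $\tau\le T^{(1-\theta)/4}$. The bound of Corollary 2 is never of larger order than $1+H_T+T/J$. It is of smaller order when $1+H_T=o(T/J)$.

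**Remark 3.** Algorithm 1 needs an averaging time and upper bounds on $M,L_X,G_X$, which DOFW-CO does not use. If the agents start from different points, one preliminary Mix supplies the initial spread bounds used in Lemma 3, at an extra regret of at most $4n\Lambda\tau$.

## 4. Optimality of the Regret Bound

An *admissible algorithm* knows the network, $T$, $d$, all constants and the variation budget, and it knows that $0\in X$. It may use shared randomness. Each round has three steps:

1. The agents commit to decisions in $X$.
2. They simultaneously query one point of $X$ each, and receive the value and gradient of their own current loss there.
3. They simultaneously make one call each to a linear minimization oracle for $X$.

Arbitrary messages may be sent along $\mathcal G_t$ at any time in round $t$. The oracles are the only other source of information on $X$ and the losses. Both DOFW-CO and Algorithm 1, started at $0$, are admissible. Put $\Lambda'=\min\{L_XM,G_XM^2\}$.

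**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $\tau\ge4$, $T\ge2$ and $V\ge0$, there are a dimension $d$ and a network satisfying Assumption 1 and (2), such that every admissible algorithm has an instance satisfying Assumptions 2–4 with $H_T\le V$ and*

$$\mathbb E\Big[\min_j\mathbf{Regret}_d^j(T)\Big]\ge c\,n\Lambda'\,\mathcal R(T,V/\Lambda',\tau).$$

By (1), Theorems 1 and 2 match for fixed $M,L_X,G_X$, whether the budget is placed on $H_T$ or on $V_T$.

The proof hides random directions in high dimension, as in Woodworth and Srebro (2016). Part (a) uses the sparsity argument of Jaggi (2013). It also uses a small ball and slightly shrunken vertices, which Weibel et al. (2026) introduced to limit what a linear oracle reveals. Part (b) splits a chain between two groups of agents, as in Arjevani and Shamir (2015) and Scaman et al. (2017). To respect the variation budget, we keep all chains in the loss permanently and change only a small linear term.

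*Proof.* By rescaling, it suffices to construct instances with $M=L_X=G_X=3$. It also suffices to treat each of the four terms of $\mathcal R$, capped at $T$, separately.

Let $A_t=\frac1n\mathbf 1\mathbf 1^\top$ when $\tau$ divides $t$, and let $A_t$ be the identity otherwise. This network satisfies (2), and Assumption 1 with $Q=\tau$.

Both constructions use *hidden vectors* $u_{m,k}$, with $1\le m\le P$ and $0\le k\le N$. They are independent, and each is uniform on the unit sphere of its own set of $d_0$ coordinates. In particular, they are orthonormal. We describe surrogate oracles that reveal these vectors on a fixed schedule. Lemma 7 then gives an event $E$, of probability at least $1/2$, on which the surrogate and true runs coincide. Regret is nonnegative, so a lower bound on $E$ yields half that bound in expectation for some fixed choice of the hidden vectors.

**(a) The terms $\log T$ and $\sqrt{TV}$.** Fix an integer $1\le w\le T$ and a number $a\in[w^{-1/2},1]$. Put

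$$P=\lfloor T/w\rfloor,\qquad N=4w,\qquad r=\frac1{60N^2},\qquad\delta=\frac{r^2}{4N}.$$

For $1\le k\le N$, let $e_{m,k}=au_{m,0}+u_{m,k}$ and $\beta_k=1-kr/N$. Let $X$ be the convex hull of the ball $\{\|x\|\le r\}$ and the vertices $\beta_ke_{m,k}$.

Phase $m$ consists of rounds $(m-1)w+1,\dots,mw$. In this phase every agent has the loss $\frac12\|x-au_{m,0}\|^2$, which is 3-Lipschitz on $\{\|x\|\le\sqrt2\}\supset X$. The last loss is kept after phase $P$. A change of phase alters the loss on $X$ by at most $\max\{a^2,\sqrt2ar\}=a^2$. Hence $H_T\le(P-1)a^2$.

Write a nonzero oracle call as the maximization of $\langle\chi,\cdot\rangle$ with $\|\chi\|=1$. The true oracle returns the best of $r\chi$ and the vertices, breaking ties in a fixed order. In the $s$-th round of phase $m$, the surrogate omits the vertices $(m,k)$ with $k>s$ and all vertices of later phases. Both oracles answer a zero query by $0$.

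In the surrogate run, the decisions and queries of this round are independent of $u_{m,k}$ for $k\ge s$, and of the vectors of later phases. Suppose $|\langle\chi,u\rangle|\le\delta$ for all these vectors $u$. Then no omitted vertex is optimal:

- A vertex of a later phase has value at most $2\delta<r$.
- For $k>s$, put $\mu=\langle\chi,e_{m,k}\rangle$. If $\mu\le r$, then $\beta_k\mu<r$. If $\mu>r$, then $\beta_s\langle\chi,e_{m,s}\rangle\ge\beta_k\mu+r^2/N-2\delta>\beta_k\mu$.

So Lemma 7 applies.

On $E$, write a decision of this round as $x=x^\circ+\sum_{m',k}\theta_{m',k}e_{m',k}$. Here $\|x^\circ\|\le r$, and the coefficients are nonnegative with sum at most 1. For $k>s$,

$$\theta_{m,k}=\langle x-x^\circ,u_{m,k}\rangle\le\sqrt2\delta+r\le2r .$$

Deleting $x^\circ$ and these terms gives a point $x'$ with $\|x-x'\|\le4Nr$. With $\theta=\sum_{k\le s}\theta_{m,k}$,

$$\|x'-au_{m,0}\|^2\ge a^2(1-\theta)^2+\frac{\theta^2}s\ge\frac1{a^{-2}+s}.$$

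On the other hand, the point $\frac1N\sum_ke_{m,k}$ has loss $1/(2N)$ and lies within $2r$ of $X$. Since $a^{-2}+s\le2w$,

$$\frac{F_t(x)-F_t(x_t^*)}n\ge\frac1{2(a^{-2}+s)}-\frac1{2N}-14Nr\ge\frac1{8(a^{-2}+s)}.$$

The choice $w=T$, $a=1$ gives $H_T=0$ and regret $\Omega(n\log T)$. For $V>0$, choose $w=\min\{T,\lceil\sqrt{T/V}\rceil\}$ and $a^2=1/w$. Then $H_T\le V$, and the regret is at least $nP/16=\Omega(n\min\{T,\sqrt{TV}\})$.

**(b) The terms $\tau$ and $T^{1/3}(\tau V)^{2/3}$.** Fix an integer $w\ge1$. Use $P=\lceil T/(w\tau)\rceil$ phases of $w\tau$ rounds, the last possibly truncated, and set $f_{i,T+1}=f_{i,T}$. Put

$$N=2w+1,\qquad a=(N+1)^{-1/2},\qquad b=\frac a{3N},\qquad\delta=\frac a{4(2N+1)}.$$

Let $X$ consist of the points of the unit ball whose restriction to each of the sets of $d_0$ coordinates has norm at most $a$. Neither $X$ nor its oracle depends on the hidden vectors. For $1\le k\le N$, define the *link*

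$$\ell_{m,k}(x)=\tfrac12\big(\langle u_{m,k-1}-u_{m,k},x\rangle-2\delta\big)_+^2 .$$

In phase $m$, let

$$f_{i,t}(x)=\sum_{m'=1}^P\ \sum_{k\equiv i\ (\mathrm{mod}\ 2)}\ell_{m',k}(x)-b\langle u_{m,0},x\rangle .$$

The links of one agent involve mutually orthogonal vectors of norm $\sqrt2$. Thus $\nabla f_{i,t}$ is 2-Lipschitz and has norm at most 3 on $X$. Only the linear term changes, so

$$H_T\le2ab(P-1)\le\frac T{\tau w^3}.$$

Divide each phase into $2w$ *epochs*, which consist alternately of $\tau-1$ silent rounds and of one communication round. In epoch $s$ of phase $m$, the surrogate drops the links $(m,k)$ with $k>s$ and all links of later phases.

In the surrogate run, a gradient query of agent $i$ is independent of both vectors of each dropped link that $i$ owns. Indeed, the only such vector that may have entered any answer is $u_{m,s}$, when $i$ owns link $(m,s+1)$. It has entered only answers given in the current epoch to agents of the other parity. These cannot influence the query, because the epoch is either silent or a single round of simultaneous queries.

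A link vanishes, together with its gradient, when both of its inner products are at most $\delta$ in absolute value. Moreover, the decisions of phase $m$ are independent of $u_{m,N}$. So Lemma 7 applies.

On $E$, a decision $x$ of phase $m$ has $\langle u_{m,N},x\rangle\le\delta$. Therefore

$$Z:=\sum_{k=1}^N\big(\langle u_{m,k-1}-u_{m,k},x\rangle-2\delta\big)_+\ge\langle u_{m,0},x\rangle-\frac a4 .$$

Each parity class contains at least $n/3$ agents. By the Cauchy–Schwarz inequality,

$$\frac{F_t(x)}n\ge\frac{Z^2}{6N}-bZ-\frac{ab}4\ge-\frac{3ab}4 .$$

At the point $a\sum_{k=0}^Nu_{m,k}\in X$, all links vanish and $F_t/n=-ab$. So every round costs every agent at least $nab/4\ge n/(144w^2)$.

For $V>0$, the choice $w=\lceil(T/(\tau V))^{1/3}\rceil$ gives $H_T\le V$ and regret $\Omega(n\min\{T,T^{1/3}(\tau V)^{2/3}\})$. Finally, take $w=1$ and keep the loss of the first phase forever. Then $H_T=0$, and the regret is at least $n\min\{T,\tau\}/144$. $\square$

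## 5. Conclusions

We have determined the minimax dynamic regret of distributed online optimization with smooth convex losses and one linear oracle call per agent and round. Algorithm DOSFW attains this rate over directed time-varying networks without knowing the horizon or the variation. The result concerns orders of growth: the absolute constant in Theorem 1 is large, and the algorithm has not been tested numerically. The lower bound uses high dimension and a worst-case network with the given averaging time. Sharp rates for a prescribed graph or dimension, and adaptation to an unknown $\tau$, are natural next questions.

## Appendix A. Some key lemmas

Lemmas 1–6 use the normalized units and the notation in the proof of Theorem 1. Let $\xi_k=\max_{i,j}\|g_{i,k}-g_{j,k}\|_X$. Since Mix preserves means, $\bar g_k=\frac1n\sum_i\nabla_{i,k}$. Note also that $\|\cdot\|_X\le\|\cdot\|$ and $\alpha_{k+1}\ge\alpha_k/2$.

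**Lemma 1.** *All step sizes lie in $\{1,\frac12,\frac14,\dots\}$, and the points $p_{i,k},z_{i,k},y_{i,k},w_{i,k}$ lie in $X$. Step 3 uses at most $4\tau$ oracle calls, and for all $u\in X$,*

$$\phi_{i,k}(u)\le\phi_{i,k}(w_{i,k})+\frac{\alpha_k}\tau-\frac{\alpha_k}2\|u-w_{i,k}\|^2.\tag{6}$$

*Proof.* We use induction over blocks, and suppose $\alpha=\alpha_k\le1$. Let $e_s$ be the suboptimality for $\phi_{i,k}$ of inner iterate $s\ge0$, and let $\pi_s$ be the quantity tested in Step 3. Concavity gives $\pi_s\ge e_s$. The line search gives

$$e_{s+1}\le e_s-\theta\pi_s+\alpha\theta^2/2\qquad\text{for all }\theta\in[0,1].$$

Taking $\theta=2/(s+2)$ shows inductively that $e_s\le2\alpha/(s+2)$ for $s\ge1$. If the first $4\tau$ tests all failed, the choice $\theta=1/\tau$ would give $e_{4\tau}<e_{2\tau}-\alpha/\tau<0$, which is impossible. Inequality (6) follows from the stopping test and the exact expansion of the quadratic $\phi_{i,k}$ at $w_{i,k}$.

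All updates of the points are convex combinations, so it remains to exclude an alarm when $\alpha=1$. From $\xi_0=0$ and $\xi_k\le\rho(\xi_{k-1}+4)$ we get $\xi_k\le1$. Hence $\phi_{i,k}\le\|g_{i,k}\|_X\le2$ on $X$. A stage with $\alpha=1$ has at most two blocks, so $S_i\le4<42\epsilon_k$. $\square$

**Lemma 2.** *For $t_k\le t\le t_{k+1}$, we have $|h_t-h_{t_k}|\le\nu_k$ on $X$. Moreover, for all $i\in\mathcal V$ and $y\in X$,*

$$\|\nabla f_{i,t_{k+1}}(y)-\nabla f_{i,t_k}(y)\|_X\le3\sqrt{\nu_k}.$$

*Proof.* The function $(F_t-F_{t_k})/n$ takes values in an interval of length $\nu_k$. The difference of the minima of $F_t/n$ and $F_{t_k}/n$ lies in the same interval. This proves the first claim.

Let $f=f_{i,t_{k+1}}-f_{i,t_k}$, $x\in X$ and $\theta\in(0,1]$. By convexity and smoothness of the two losses,

$$f(y+\theta(x-y))-f(y)-\theta\langle\nabla f(y),x-y\rangle$$

is a difference of two numbers in $[0,\theta^2/2]$. Hence $|\langle\nabla f(y),x-y\rangle|\le\nu_k/\theta+\theta/2$, and so $\|\nabla f(y)\|_X\le2\nu_k/\theta+\theta$. If $\nu_k\le1/2$, let $\theta$ tend to $\sqrt{2\nu_k}$. Otherwise use $\|\nabla f(y)\|_X\le2$. $\square$

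Define the centralized counterpart of $\phi_{i,k}$ by

$$\phi_k(z)=\langle g_k^\circ,\bar p_k-z\rangle-\tfrac{\alpha_k}2\|z-\bar z_k\|^2,\qquad g_k^\circ=\nabla h_{t_k}(\bar y_k).$$

**Lemma 3.** *We have $\operatorname{sp}(p_{\cdot,k})\le3\rho\alpha_k$, and $|\phi_{i,k}-\phi_k|\le(\alpha_k+q_k)/(3\tau)$ on $X$.*

*Proof.* By (3), $\operatorname{sp}(z_{\cdot,k})\le\rho$. By induction,

$$\operatorname{sp}(p_{\cdot,k+1})\le\rho(3\rho\alpha_k+\alpha_k)\le3\rho\alpha_{k+1}.$$

It follows that $\operatorname{sp}(y_{\cdot,k})\le4\rho\alpha_k$.

The point $p_{i,k+1}$ is a convex combination of the points $(1-\alpha_k)p_{j,k}+\alpha_kw_{j,k}$. Hence

$$\|y_{i,k+1}-y_{i,k}\|\le\alpha_{k+1}+\|p_{i,k+1}-y_{i,k}\|\le\alpha_{k+1}+3\rho\alpha_k+\alpha_k\le4\alpha_{k+1}.$$

By smoothness and Lemma 2, $\|\nabla_{i,k+1}-\nabla_{i,k}\|_X\le4\alpha_{k+1}+3\sqrt{\nu_k}$. Therefore

$$\xi_1\le2\rho,\qquad\xi_{k+1}\le\rho\big(\xi_k+8\alpha_{k+1}+6\sqrt{\nu_k}\big).$$

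We claim that $\xi_k\le\rho(9\alpha_k+12q_k)$. This holds for $k=1$. If it holds for $k$, then $\xi_k\le\alpha_{k+1}+6q_k$, and the recursion gives it for $k+1$.

Finally, $\|\bar g_k-g_k^\circ\|\le\operatorname{sp}(y_{\cdot,k})$. Thus, on $X$,

$$|\phi_{i,k}-\phi_k|\le\|g_{i,k}-g_k^\circ\|_X+\|p_{i,k}-\bar p_k\|+\alpha_k\|z_{i,k}-\bar z_k\|\le\rho(17\alpha_k+12q_k).$$

Now apply (3). $\square$

**Lemma 4.** *Put $s_k=\phi_k(\bar z_{k+1})$, $\ \eta_k=2\epsilon_k+q_k/\tau$ and $r_k(u)=\|\bar z_k-u\|^2$. For all $i\in\mathcal V$ and $u\in X$,*

$$|\phi_{i,k}(w_{i,k})-s_k|\le\eta_k,\tag{7}$$

$$\Delta_k\le h_{t_k}(u)+s_k+\eta_k+\tfrac{\alpha_k}2\big(r_k(u)-r_{k+1}(u)\big),\tag{8}$$

$$\Delta_{k+1}\le\Delta_k-\alpha_ks_k+\nu_k.\tag{9}$$

*Proof.* Write $\alpha=\alpha_k$, $h=h_{t_k}$ and $e=(\alpha+q_k)/(3\tau)$. In (6), replace $\phi_{i,k}$ by $\phi_k$ using Lemma 3, and average over $i$. Since $\bar z_{k+1}=\bar w_k$, Jensen's inequality gives

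$$\phi_k(u)\le s_k+\alpha/\tau+2e-\tfrac\alpha2r_{k+1}(u).\tag{10}$$

Let $\phi^*=\max_X\phi_k$. By (10), $s_k\in[\phi^*-\alpha/\tau-2e,\ \phi^*]$. By (6) and Lemma 3, $\phi_{i,k}(w_{i,k})\in[\phi^*-\alpha/\tau-e,\ \phi^*+e]$. Since $\alpha/\tau+3e\le\eta_k$, this proves (7).

Smoothness and convexity at $\bar y_k$, together with $\|\bar p_k-\bar y_k\|\le\alpha$, give

$$h(\bar p_k)-h(u)\le\langle g_k^\circ,\bar p_k-u\rangle+\tfrac{\alpha^2}2=\phi_k(u)+\tfrac\alpha2r_k(u)+\tfrac{\alpha^2}2 .$$

Combining this with (10) and $\alpha/\tau+2e+\alpha^2/2\le\eta_k$ proves (8).

Finally, $\bar p_{k+1}-\bar y_k=\alpha(\bar z_{k+1}-\bar z_k)$ and $\bar p_{k+1}-\bar p_k=\alpha(\bar z_{k+1}-\bar p_k)$. Smoothness and convexity at $\bar y_k$ now give

$$h(\bar p_{k+1})\le h(\bar p_k)+\langle g_k^\circ,\bar p_{k+1}-\bar p_k\rangle+\tfrac{\alpha^2}2\|\bar z_{k+1}-\bar z_k\|^2=\Delta_k-\alpha s_k .$$

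Lemma 2 then yields (9). $\square$

**Lemma 5.** *Let $I$ be a stage, and let $I^+$ be the next stage if there is one.*

**(a)** *If $I$ is quiet, then $\Psi_{I^+}\le\frac12\Psi_I+2\omega(I)$. If $I$ is alarmed, then $\Psi_{I^+}\le\Psi_I-\epsilon_I+\omega(I)$.*

**(b)** *For every integer $W\ge1$,*

$$\sum_{k\in I}(\Delta_k+\nu_k+\epsilon_k)\le92\lambda_I+\Psi_I+\frac{|I|}{W^2}+(W+3)\omega(I)+\frac{2q(I)}\tau .$$

*Proof.* We drop the subscript $I$ from $\alpha,\epsilon,\lambda$. Recall that $|I|\le2/\alpha$. From $\alpha q_k\le\alpha^2+q_k^2$ we get

$$\alpha\eta_k\le3\alpha\epsilon+q_k^2.\tag{11}$$

**(a)** Let $k_0$ be the first block of $I$, and take $u=x^*_{t_{k_0}}$. By Lemma 2, $h_{t_k}(u)\le\nu(I)$ for $k\in I$. Adding $\alpha$ times (8) to (9) and using (11) gives

$$\Delta_{k+1}\le(1-\alpha)\Delta_k+\omega_k+\alpha\big(\nu(I)+3\epsilon\big)+\tfrac{\alpha^2}2\big(r_k(u)-r_{k+1}(u)\big).$$

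Unroll this recursion with the weights $c_l=(1-\alpha)^{k-l}$, $k_0\le l\le k$. They satisfy $\alpha\sum_lc_l\le1$ and increase to 1. Since $0\le r_l(u)\le1$, summation by parts gives $\sum_lc_l(r_l(u)-r_{l+1}(u))\le1$. Hence, for $k\in I$,

$$\Delta_{k+1}\le(1-\alpha)^{k+1-k_0}(\Psi_I+35\epsilon)+3.5\epsilon+2\omega(I).\tag{12}$$

Let $k_1$ be the first block of $I^+$. If $I$ is quiet, then $(1-\alpha)^{2/\alpha}\le0.15$, and so

$$\Delta_{k_1}\le0.15\Psi_I+8.75\epsilon+2\omega(I).$$

Since $\epsilon_{I^+}\ge\epsilon/4$, we have $35\epsilon_{I^+}\ge8.75\epsilon$. This proves the first claim.

If $I$ is alarmed, then $\sum_{k\in I}\alpha\phi_{i,k}(w_{i,k})>42\epsilon$ for some $i$. By (7) and (11),

$$\sum_{k\in I}\alpha s_k\ge36\epsilon-\sum_{k\in I}q_k^2 .$$

Summing (9) gives $\Psi_{I^+}\le\Delta_{k_1}\le\Delta_{k_0}-36\epsilon+\omega(I)\le\Psi_I-\epsilon+\omega(I)$.

**(b)** Let $I'$ be $I$ without its last block. No flag is raised in $I'$, so (7) gives $\sum_{I'}s_k\le42\lambda+\sum_{I'}\eta_k$. Also $\sum_{I'}\eta_k\le4\lambda+q(I)/\tau$.

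Cut $I'$ into at most $|I|/W+1$ intervals of at most $W$ blocks each. On each interval, sum (8) with $u$ equal to the minimizer at its first round. By Lemma 2, the terms $h_{t_k}(u)$ total at most $W\nu(I)$ over all intervals. The telescoping terms total at most

$$\frac\alpha2\Big(\frac{|I|}W+1\Big)\le\frac{|I|}{4W^2}+\frac{\alpha^2|I|}4+\frac\alpha2\le\frac{|I|}{W^2}+\lambda .$$

Therefore

$$\sum_{k\in I'}\Delta_k\le51\lambda+\frac{|I|}{W^2}+W\nu(I)+\frac{2q(I)}\tau .$$

The last block satisfies $\Delta_k\le\Psi_I+39\lambda+2\omega(I)$. This follows from (12), or from the definition of $\Psi_I$ when $|I|=1$. Adding $\sum_{k\in I}(\nu_k+\epsilon_k)\le\omega(I)+2\lambda$ completes the proof. $\square$

**Lemma 6.** *For every integer $W\ge1$,*

$$\sum_I\lambda_I\le4+\frac{\log_2K}\tau+12WV+3K\Big(\frac1{W^2}+\frac1{\tau W}\Big),\qquad\sum_I\Psi_I\le20WV+\frac{4K}{W^2}.$$

*Proof.* The first stage has $\Psi_I=0$. Summing Lemma 5(a) and using (4) gives

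$$\sum_{I\text{ alarmed}}\epsilon_I\le4V.\tag{13}$$

Say that a stage has *level* $l$ if $\alpha_I=2^{-l}$, and put $\lambda_l=2^{-l}+1/\tau$. Let $N_l^{\rm q}$ and $N_l^{\rm a}$ be the numbers of quiet and alarmed stages of level $l$. The level starts at 0, rises by one after a quiet stage and falls by one after an alarm. Hence

$$N_{l+1}^{\rm a}\le N_l^{\rm q}\le N_{l+1}^{\rm a}+1 .$$

A quiet stage of level $l$ has $2^{l+1}$ blocks. So $\sum_lN_l^{\rm a}2^l\le K$, and at most $\log_2K$ levels contain a quiet stage. Since $\lambda_{l-1}\le2\lambda_l$ and the final stage contributes at most 2,

$$\sum_I\lambda_I\le4+\frac{\log_2K}\tau+3\sum_lN_l^{\rm a}\lambda_l .$$

If $2^l\le W$, a stage $I$ of level $l$ has $\lambda_l\le W\epsilon_I$. By (13), these levels contribute at most $4WV$ to $\sum_lN_l^{\rm a}\lambda_l$. If $2^l>W$, then $\lambda_l\le2^l(W^{-2}+(\tau W)^{-1})$. These levels contribute at most $K(W^{-2}+(\tau W)^{-1})$. This proves the first inequality.

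For the second, cut the sequence of stages after each quiet stage. Each resulting group $R$ consists of $m_R\ge0$ alarmed stages followed by one quiet or final stage. Let $\psi_R$ be the value of $\Psi$ at its first stage, and put $P_R=\psi_R+\omega(R)$.

By Lemma 5(a), the next group $R^+$ has $\psi_{R^+}\le\psi_R/2+2\omega(R)$. With (4), this gives $\sum_R\psi_R\le8V$ and $\sum_RP_R\le10V$. Lemma 5(a) and $\Delta_k\le1$ also give $\Psi_I\le\min\{1,P_R\}$ for every $I\in R$. Treating the cases $m_R\le W$ and $m_R>W$ separately, we find

$$\sum_{I\in R}\Psi_I\le(W+1)P_R+\frac{m_R^3}{W^2}.$$

If $m_R\ge1$, then $R$ starts at a level $l\ge m_R$, because levels are nonnegative. It is therefore preceded by a quiet stage with $2^l\ge2^{m_R}\ge m_R^3/4$ blocks. These quiet stages are distinct, so $\sum_Rm_R^3\le4K$. Summing over $R$ completes the proof. $\square$

The last lemma is used in Theorem 2. An algorithm is extended arbitrarily to transcripts that no instance produces, so that its surrogate run is defined.

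**Lemma 7.** *Let $\mathcal U$ be the family of hidden vectors. To each decision or query $\chi$ of the surrogate run, assign a nonrandom list of hidden vectors, each independent of $\chi$. Suppose the surrogate and true answers to a legal query $\chi$ agree whenever*

$$|\langle\chi,u\rangle|\le\delta\|\chi\|\qquad\text{for every } u\text{ in the list of }\chi.\tag{14}$$

*If $d_0\ge6nT|\mathcal U|/\delta^2$, then with probability at least $1/2$, (14) holds for every $\chi$ and the two runs coincide.*

*Proof.* For $u$ in the list of $\chi$, independence gives $\mathbb E[\langle\chi,u\rangle^2\mid\chi]\le\|\chi\|^2/d_0$. By Markov's inequality, the corresponding inequality in (14) fails with probability at most $1/(d_0\delta^2)$. There are at most $3nT|\mathcal U|$ pairs, so all the inequalities hold with probability at least $1/2$.

On this event, suppose the runs agree up to some query. That query also belongs to the true run, so it is legal and receives the same answer in both runs. Induction completes the proof. $\square$

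## References

Arjevani, Y., & Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.

Besbes, O., Gur, Y., & Zeevi, A. (2015). Non-stationary stochastic optimization. *Operations Research*, 63(5).

Hazan, E., & Kale, S. (2012). Projection-free online learning. *ICML*.

Jaggi, M. (2013). Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*.

Kalhan, D. S., et al. (2021). Dynamic online learning via Frank-Wolfe algorithm. *IEEE Transactions on Signal Processing*, 69.

Kamijima, T., Marumo, N., & Takeda, A. (2026). Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425.

Lan, G., & Zhou, Y. (2016). Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 26(2).

Li, Y., Qu, C., & Xu, H. (2018). Communication-efficient projection-free algorithm for distributed optimization. arXiv:1805.07841.

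Nedić, A., Olshevsky, A., Ozdaglar, A., & Tsitsiklis, J. N. (2008). Distributed subgradient methods and quantization effects. *IEEE CDC*.

Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., & Massoulié, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.

Wai, H.-T., Lafond, J., Scaglione, A., & Moulines, E. (2017). Decentralized Frank-Wolfe algorithm for convex and nonconvex problems. *IEEE Transactions on Automatic Control*, 62(11).

Wan, Y., Zhang, L., & Song, M. (2023). Improved dynamic regret for online Frank-Wolfe. *COLT*. arXiv:2302.05620.

Wan, Y., et al. (2024). Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173.

Weibel, J., Gaillard, P., Koolen, W. M., & Taylor, A. (2026). An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845.

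Woodworth, B., & Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

Zhang, W., Shi, Y., Zhang, B., & Yuan, D. (2023a). Dynamic regret of distributed online Frank-Wolfe convex optimization. arXiv:2302.00663.

Zhang, W., Shi, Y., Zhang, B., & Yuan, D. (2023b). Improved dynamic regret of distributed online multiple Frank-Wolfe convex optimization. arXiv:2305.12957.

Zhang, W., Zhao, P., Zhu, W., Hoi, S. C. H., & Zhang, T. (2017). Projection-free distributed online learning in networks. *ICML*.
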